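# Sign consistency of the LASSO with an estimated error covariance: a short proof, and the condition needed when the number of covariates grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonella, Bourel and Bel state that, under ten conditions, the LASSO applied to data whitened by an estimated error covariance is sign consistent. This note gives a short, self-contained proof. The whole effect of estimating the covariance is one extra noise vector, whose Euclidean norm is bounded in probability, so no perturbation analysis of inverse Gram matrices is needed. For a fixed number $p$ of covariates the theorem is obtained as stated, without two of its conditions and without normality. For unrestricted $p$ the statement is false for some admissible penalties, even with independent errors. The same proof then works under a noise condition, which is shown to hold in every model where the original conclusion is true for all admissible penalties. With Gaussian errors and the ten conditions, any admissible penalty with $\lambda/\sqrt{n\log n}\to\infty$ works, whatever $p$.

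*Keywords:* LASSO, Sign Consistency, Dependent Errors, Spatial Statistics

## 1. Introduction

Regression on georeferenced data often involves many covariates and correlated errors. The LASSO [1] is a standard tool for selecting the covariates, and its behaviour without correlation is well understood: [2] treats bounded noise, [3] prove sign consistency under the irrepresentable condition, and [4] obtains sharp thresholds by the primal-dual witness method.

With correlated errors it is natural to transform the data first. Several versions have been studied. A deterministic transformation is analysed in [5]. Estimation bounds after whitening by an estimated autoregression are given in [6], where the witness method is suggested for support recovery but not carried out. Sign consistency with an estimated covariance is treated in [7] for multivariate responses, and by Gonella, Bourel and Bel [8, Theorem 1] for general dependent errors, with CAR and SAR models in view.

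The proof in [8] is deferred to a supplement, which we have not been able to consult, and is described there as closely related to the proof in [7]. The latter, the closest argument known to us, starts from the two events of [3, Proposition 1] written with the estimated Gram matrix. It expands them around their known-covariance counterparts and bounds the resulting terms separately, including differences of inverse Gram matrices.

We remove this expansion. We keep the classical device of [2], [3], [4], which is to build a candidate on the true support and check that it is optimal. We also keep the orthogonal decomposition used in [4]. The simplification is to leave the covariance error applied to the candidate's own residual and to count this vector as noise. A single norm inequality bounds it.

The statement in [8] does not restrict $p$, and some care is needed when $p\to\infty$. Section 2 proves it for fixed $p$, and for growing $p$ under a noise condition. Section 3 gives a counterexample to the unrestricted statement and shows that the noise condition excludes no model for which that statement is true. Section 4 concludes.

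## 2. Variable selection for dependent errors

Consider the model

$$Y=X\beta+\varepsilon,\qquad E(\varepsilon)=0,\quad Var(\varepsilon)=\Sigma, \tag{1}$$

where $X$ is a deterministic $n\times p$ matrix with columns $X_j$ and $\Sigma$ is positive definite. All these objects may depend on $n$. Let $A$ be the support of $\beta$, $p^*=|A|\ge1$ and $s=sign(\beta_A)$. A subscript $A$ selects the corresponding coordinates or columns.

Let $\hat\Sigma$ be a symmetric positive definite estimator of $\Sigma$, which may depend on $Y$ in any way. For a deterministic penalty $\lambda>0$, the LASSO on the data whitened by $\hat\Sigma$ minimizes

$$\mathscr L(\gamma)=(Y-X\gamma)'\hat\Sigma^{-1}(Y-X\gamma)+\lambda\|\gamma\|_1 . \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $|||\cdot|||_\infty$ for the largest absolute row sum, and $\rho_{min},\rho_{max}$ for the extreme eigenvalues. No eigenvalue exceeds the largest absolute row sum in modulus, so $\|S\|\le|||S|||_\infty$ for symmetric $S$. "With high probability" means with probability tending to 1.

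Whitening by the true covariance gives

$$Z=\Sigma^{-1/2}X,\qquad e=\Sigma^{-1/2}\varepsilon,\qquad Var(e)=I.$$

Let $\Pi$ be the orthogonal projector onto the column space of $Z_A$, and put

$$N=\max_{j\notin A}|Z_j'(I-\Pi)e|,$$

with $N=0$ if $p^*=p$. This variable does not involve $\hat\Sigma$.

**Theorem 1** (Sign consistency with an estimated covariance)**.** *Consider the following conditions, numbered as in [8], where the $M_i$ and $\delta$ are positive constants and $0\le c_1\le c_2\le1/2$:*

1. $\frac1nX_j'\Sigma^{-1}X_j\le M_1$ *for all* $j$;
2. $\rho_{min}(\frac1nX_A'\Sigma^{-1}X_A)\ge M_2$;
3. $p^*=O(n^{c_1/2})$;
4. $n^{(1-c_2)/2}\min_{j\in A}|\beta_j|\ge M_3$;
5. $|X_j'\Sigma^{-1}X_A(X_A'\Sigma^{-1}X_A)^{-1}s|\le1-\delta$ *for all* $j\notin A$;
6. $\lambda/\sqrt n\to\infty$ *and* $\lambda/\sqrt n=o(n^{(c_2-c_1)/2})$;
7. $|||X'X/n|||_\infty\le M_4$;
8. $\rho_{max}(\Sigma^{-1})\le M_6$;
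9. $\rho_{min}(\Sigma^{-1})\ge M_7$;
10. $|||\Sigma^{-1}-\hat\Sigma^{-1}|||_\infty=O_P(n^{-1/2})$.

*Assume conditions 1–6, 9 and 10. If*

$$P(N\le\delta\lambda/4)\to1, \tag{3}$$

*then with high probability $\mathscr L$ has a unique minimizer $\hat\beta$, and $sign(\hat\beta)=sign(\beta)$. Moreover, (3) holds automatically in each of the following cases:*

- *(a) $p$ is fixed, or more generally $p-p^*=o(\lambda^2/n)$;*
- *(b) $\varepsilon$ is Gaussian and $\log p=o(\lambda^2/n)$;*
- *(c) $\varepsilon$ is Gaussian, conditions 7 and 8 hold, and $\log n=o(\lambda^2/n)$, with $p$ arbitrary.*

We call a penalty *admissible* if it satisfies condition 6. This condition forces $c_1<c_2$, and in particular $c_2>0$.

For fixed $p$, case (a) is Theorem 1 of [8] with conditions 7 and 8 removed. The whitened errors are taken to be Gaussian in [8], whereas case (a) uses only their second moments.

In [3], strong sign consistency means that *some* deterministic penalty sequence recovers the signs. The penalty $\lambda=\sqrt n\log n$ is admissible and falls under case (c). So, in this sense and for Gaussian errors, the conditions of [8] suffice with no restriction on $p$.

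### 2.1. Proof of Theorem 1

Write $H=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}=I+D$. The matrix $H$ is positive definite, and

$$\mathscr L(\beta+h)=(e-Zh)'H(e-Zh)+\lambda\|\beta+h\|_1.$$

Conditions 9 and 10 give

$$\|D\|\le M_7^{-1}\|\hat\Sigma^{-1}-\Sigma^{-1}\|=O_P(n^{-1/2}). \tag{4}$$

Let $v=\frac\lambda2Z_A(Z_A'Z_A)^{-1}s$. By condition 5, and by conditions 2, 3 and 6,

$$|Z_j'v|\le\frac\lambda2(1-\delta)\quad(j\notin A),\qquad \|v\|\le\frac\lambda2\sqrt{\frac{p^*}{M_2n}}=o(n^{c_2/2}). \tag{5}$$

**Step 1: the covariance error is a bounded extra noise.** Since $Z_A'HZ_A$ is positive definite, there is a unique $u\in\mathbb R^{p^*}$ such that

$$Z_A'Hr=\frac\lambda2s,\qquad\text{where } r=e-Z_Au. \tag{6}$$

The candidate minimizer $b$ equals $\beta_A+u$ on $A$ and $0$ elsewhere.

Equation (6) says $Z_A'(Hr-v)=0$, that is, $\Pi Hr=v$. Applying $\Pi$ and $I-\Pi$ to the identity $Hr=(e+Dr)-Z_Au$ therefore gives

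$$Z_Au=\Pi(e+Dr)-v,\qquad Hr=v+(I-\Pi)(e+Dr). \tag{7}$$

These are the formulas for known $\Sigma$, with $e+Dr$ in place of $e$. The first one yields $r=(I-\Pi)e+v-\Pi Dr$, so

$$(1-\|D\|)\,\|r\|\le\|e\|+\|v\|=O_P(\sqrt n),$$

by (5) and $E\|e\|^2=n$. With (4), this gives

$$\|Dr\|=O_P(1). \tag{8}$$

**Step 2: the two requirements on the candidate.** We have $E\|\Pi e\|^2=p^*=o(n^{c_2})$. By condition 2 and the first formula in (7),

$$\sqrt{M_2n}\,\|u\|\le\|Z_Au\|\le\|\Pi e\|+\|Dr\|+\|v\|=o_P(n^{c_2/2}).$$

By condition 4, with high probability $\|u\|<\min_{j\in A}|\beta_j|$, and then $sign(b)=sign(\beta)$.

By condition 1, the second formula in (7) and the Cauchy–Schwarz inequality,

$$\max_{j\notin A}\big|Z_j'Hr-Z_j'v-Z_j'(I-\Pi)e\big|\le\sqrt{M_1n}\,\|Dr\|=o_P(\lambda). \tag{9}$$

Put $z=\frac2\lambda Z'Hr$. Then $z_A=s$ by (6). By (3), (5) and (9), with high probability

$$\max_{j\notin A}|z_j|\le(1-\delta)+\delta/2+o_P(1)<1 .$$

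**Step 3: the candidate is the only minimizer.** On the two events of Step 2 we have $z'b=\|b\|_1$. Expanding the square at $b$ gives, for every $\gamma\in\mathbb R^p$,

$$\mathscr L(\gamma)-\mathscr L(b)=\|H^{1/2}Z(\gamma-b)\|^2+\lambda\sum_{j=1}^p\big(|\gamma_j|-z_j\gamma_j\big).$$

Every term is nonnegative. If all of them vanish, then $\gamma_j=0$ for $j\notin A$, because $|z_j|<1$. It follows that $Z_A(\gamma_A-b_A)=0$, so $\gamma=b$. This proves the first assertion.

**Step 4: cases (a), (b) and (c).** Each $Z_j'(I-\Pi)e$ is centred, with variance at most $\|Z_j\|^2\le M_1n$. Chebyshev's inequality gives

$$P(N>\delta\lambda/4)\le\frac{16M_1\,(p-p^*)\,n}{\delta^2\lambda^2},$$

which proves (a).

For Gaussian errors, put $x_j=\|Z_j\|^2/(M_1n)\le1$ and $a=\delta^2\lambda^2/(32M_1n)\to\infty$. Zero columns can be ignored. Once $a\ge1$ we have $a/x_j-a\ge1/x_j-1\ge\log(1/x_j)$, so the Gaussian tail bound gives

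$$P(N>\delta\lambda/4)\le2\sum_je^{-a/x_j}\le2e^{-a}\sum_jx_j .$$

The bound $\sum_jx_j\le p$ proves (b). Under conditions 7 and 8,

$$\sum_j\|Z_j\|^2=tr(ZZ')\le n\|Z\|^2\le M_4M_6n^2 .$$

Hence $\sum_jx_j=O(n)$, which proves (c). $\square$

### 2.2. Spatial case

Condition 10 was used only in (4), so it is enough to check it in spectral norm. For a symmetric weight matrix $W$, the CAR and SAR models of [8] have

$$\Sigma^{-1}=\sigma^{-2}(I-\theta W)^k,$$

with $k=1$ and $k=2$ respectively. Suppose that $\theta$ and $\sigma^2>0$ are fixed, that their estimators are $\sqrt n$-consistent, and that $\|W\|\le K$ for a constant $K$ with $|\theta|K<1$.

The eigenvalues of $\Sigma^{-1}$ then lie between $\sigma^{-2}(1-|\theta|K)^k$ and $\sigma^{-2}(1+|\theta|K)^k$, which gives conditions 8 and 9. The plug-in error $\hat\Sigma^{-1}-\Sigma^{-1}$ is a linear combination of $I$, $W$ and $W^2$ with coefficients $O_P(n^{-1/2})$. This gives (4), and also makes $\hat\Sigma$ positive definite with high probability, which is all the proof needs.

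The weights proposed in [8, equation (7)] are symmetric and nonnegative with row sums at most 1, so $K=1$ works for $|\theta|<1$. No separate bound on second-order neighbours is required.

## 3. A growing number of covariates

Conditions 1–10 alone do not give sign consistency for every admissible penalty when $p\to\infty$, however slowly $p$ grows.

**Example.** Let $p\to\infty$ with $2\le p\le n-1$, and let $X$ have centred columns with $X'X=nI$. Take Gaussian errors and

$$\Sigma=\hat\Sigma=I,\qquad\beta=(1,0,\dots,0)',\qquad\lambda=\sqrt{n\log p}.$$

Conditions 1–10 hold with $c_1=0$, $c_2=1/2$, $\delta=1/2$ and all $M_i=1$.

The criterion separates over the coordinates. For $j\ge2$ we have $\hat\beta_j=0$ if and only if $|X_j'\varepsilon|\le\lambda/2$, and the variables $X_j'\varepsilon/\sqrt n$ are independent standard normal. Hence

$$P\big(sign(\hat\beta)=sign(\beta)\big)\le(1-q)^{p-1},\qquad q=P\Big(|\mathcal N(0,1)|>\tfrac12\sqrt{\log p}\Big)=p^{-1/8+o(1)}.$$

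This probability tends to 0.

Taking $p=n-1$ shows that $\log n=o(\lambda^2/n)$ in case (c) cannot be weakened to $\log n=O(\lambda^2/n)$. The next result shows that (3) is the hypothesis missing from the unrestricted statement.

**Proposition 2** (Necessity of the noise condition)**.** *Assume conditions 1–6, 9 and 10. If with high probability some minimizer of $\mathscr L$ has the signs of $\beta$, then $P(N\le\lambda)\to1$. Consequently, for a given sequence of models, sign consistency holds for every admissible penalty if and only if (3) holds for every admissible penalty.*

*Proof.* Let $\hat\beta$ be a minimizer with the signs of $\beta$. Differentiating $\mathscr L$ in the coordinates of $A$ gives (6), so $\hat\beta=b$.

Moving a coordinate $j\notin A$ from $0$ to $t$ changes $\mathscr L$ by $-2tZ_j'Hr+\lambda|t|+O(t^2)$. Hence $|Z_j'Hr|\le\lambda/2$. The bounds (5) and (9) were obtained without (3), and they give

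$$N\le\frac\lambda2+\frac\lambda2(1-\delta)+o_P(\lambda).$$

This proves the first assertion.

If $\lambda$ is admissible, so is $\delta\lambda/4$, and $N$ does not depend on the penalty. Applying the first assertion to $\delta\lambda/4$ gives (3) for $\lambda$. The reverse implication is Theorem 1. $\square$

Thus, whenever a sequence of models satisfies the hypotheses of [8, Theorem 1] and its conclusion holds for all admissible penalties, that conclusion follows from Theorem 1 above.

## 4. Discussion and conclusion

Compared with the classical argument for a known covariance, estimating $\Sigma$ costs one additional bound, namely (8). The irrepresentable condition is used only for the true $\Sigma$ and is never transferred to $\hat\Sigma$. Since $Dr$ is controlled by norm inequalities, the dependence between $\hat\Sigma$ and $\varepsilon$ plays no role.

The same proof allows a slower covariance rate. Conditions 9 and 10 can be replaced by $\|D\|=o_P(\lambda/n)$. Step 1 then gives $\|Dr\|=o_P(\lambda/\sqrt n)$, which suffices for both estimates of Step 2.

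As in [8, Theorem 1], the penalty is deterministic and the accuracy of $\hat\Sigma$ is a hypothesis. A penalty chosen by cross-validation is not covered, and the rate of a particular estimator of $(\theta,\sigma^2)$ has to be established separately.
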